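# The doubly stabilized bundle method has no dimension-free complexity bound

Claude

*Autonomous unpublished manuscript*

**Abstract** De Oliveira and Solodov introduced a bundle method that uses level and proximal stabilization together, and conjectured that it does not inherit the worst-case complexity of level methods. We prove that the method as published, with no cap on its proximal parameter, loses the guarantees of both its parents. For Lipschitz convex functions on $\mathbb R^3$, the number of oracle calls has no finite bound in terms of the Lipschitz constant, the distance to a solution, the accuracy and the input parameters. On polytopes in $\mathbb R^n$, a fixed small relative accuracy can require $2^{\Omega(n/\log n)}$ calls, while $2^{O(n)}$ suffice if all cuts are kept. The lower bounds assume that active cuts are retained, that null steps do not reset the proximal parameter to a bounded value, and that no prior estimate of the optimal value is supplied. For parameters used in the authors' experiments, we also give an explicit problem on a box that produces $2^{n-2}-2$ consecutive proximal null steps in exact arithmetic.

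**Keywords** Nonsmooth optimization · Bundle method · Worst-case complexity · Lower bound

**Mathematics Subject Classification** 90C25 · 90C60 · 65K05

## 1 Introduction

We consider the problem
$$f^{\inf}:=\inf_{x\in\mathscr X}f(x),\tag{1}$$
where $f:\mathbb R^n\to\mathbb R$ is convex and $M$-Lipschitz, and $\mathscr X$ is a nonempty polyhedron. An oracle returns the value and a subgradient of $f$ at a given point. From a cutting-plane model $\check f_k$ and a stability center $\hat x_k$, the doubly stabilized bundle method of de Oliveira and Solodov [3] computes
$$x_{k+1}:=\arg\min\Big\{\check f_k(x)+\frac1{2\tau_k}|x-\hat x_k|^2:\ \check f_k(x)\le\ell_k,\ x\in\mathscr X\Big\}.\tag{2}$$
Without the constraint $\check f_k(x)\le\ell_k$, this is the subproblem of a proximal bundle method. Without the model in the objective, it is that of a level method. The distinctive feature of [3] is that the Lagrange multiplier of the level constraint drives the update of $\tau_k$.

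Both parent methods have complexity bounds that do not involve $n$. On a set of diameter $D$, the level method finds an $\varepsilon$-solution in $O(M^2D^2/\varepsilon^2)$ oracle calls [10], which is optimal in high dimension [12]. The proximal method with a constant parameter needs $O(\varepsilon^{-3})$ calls, also on unbounded sets [8]; see [4, 11] for sharper and more general estimates. After their Theorem 1, the authors of [3] conjecture that the level bound does not carry over to their algorithm. The obstacle they identify is the number of proximal iterations that may separate two level iterations.

Each solution of (2) is a proximal or a level iterate, so one might expect the complexity to lie between $\varepsilon^{-2}$ and $\varepsilon^{-3}$. It is in fact much worse. Under assumptions (A1)–(A3) of Sect. 2, which describe choices proposed in [3], we prove the following.

- On $\mathscr X=\mathbb R^3$, the number of oracle calls is unbounded over a family of functions that share their Lipschitz constant, starting point, minimizer and target accuracy (Theorem 1).
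- On polytopes in $\mathbb R^n$, accuracy $\varepsilon_0MD$ can require $2^{\Omega(n/\log n)}$ calls, where $\varepsilon_0>0$ depends only on the descent and level constants. When all cuts are kept, the exponent is optimal up to the logarithm (Theorem 2).
- With parameters tested in [3], an explicit piecewise affine function on a box produces $2^{n-2}-2$ consecutive proximal null steps (Theorem 3). The level method reaches the accuracy in question in $O(n^2)$ calls.

The three results have a common cause. One level iteration can return an arbitrarily large multiplier. If it is a descent step, the multiplier is absorbed into $\tau_k$. The method can then behave like Kelley's unstabilized cutting-plane method [7]. The level constraint gives no protection, because a minimizer of the model lies in every nonempty level set.

Nemirovski's classical example of slow cutting planes [6, Sect. XV.1.1] does not complete this argument. It relies on a bad choice among many minimizers of the model, whereas the proximal term selects the nearest one. We therefore construct runs with unique minimizers. Their combinatorics comes from lexicographic inequalities for integer points [9, 2]; in particular, [2, Prop. 4.3] gives an exponential run of an integer programming algorithm based on such cuts. To keep the accuracy independent of $n$, we label a binary tree with random vectors, in the spirit of Schulman's tree codes [13]. We know of no published lower bound for the doubly stabilized method beyond those valid for all first-order methods [12].

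Section 2 recalls the algorithm and proves two auxiliary results. Section 3 treats unconstrained problems and Sect. 4 compact feasible sets. Section 5 contains the explicit example, and Sect. 6 discusses the scope of the results.

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm. For binary words, $|w|$ is the length of $w$, $w(j)$ is its $j$th bit, and $w\preceq b$ (respectively $w\prec b$) means that $w$ is a prefix (respectively a proper prefix) of $b$.

## 2 The doubly stabilized bundle method

The oracle call at $x_k$ gives the cut $\bar f_k:=f(x_k)+\langle g_k,\cdot-x_k\rangle$, where $g_k\in\partial f(x_k)$. We state Algorithm 1 of [3] with the more general level update [3, Eq. (20)]; the basic version has $\mu_{\max}=1$. The stopping tests are omitted, since they can only truncate the sequence of trial points.

**Algorithm 1**

**Step 0 (initialization)** Choose $m_f,m_\ell\in(0,1)$, $\mu_{\max}\ge1$ and $\tau_1\ge\tau_{\min}>0$. Call the oracle at $x_1\in\mathscr X$. Put $\hat x_1=x_1$, $\check f_1=\bar f_1$ and $k=1$. Initialize $f_1^{\rm low}\le f^{\inf}$ and $v_1^\ell>0$.

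**Step 1 (trial point)** Put $\ell_k=f(\hat x_k)-v_k^\ell$. If (2) is infeasible, set $f_k^{\rm low}\leftarrow\ell_k$ and $v_k^\ell\leftarrow(1-m_\ell)v_k^\ell$, and repeat this step. Otherwise, obtain $x_{k+1}$ and a multiplier $\lambda_k\ge0$ of the level constraint. Put $\mu_k=1+\lambda_k$ and $v_k^\tau=f(\hat x_k)-\check f_k(x_{k+1})$.

**Step 2 (oracle call)** Call the oracle at $x_{k+1}$ and choose $f_{k+1}^{\rm low}\in[f_k^{\rm low},f^{\inf}]$.

**Step 3 (update)** If $f(x_{k+1})\le f(\hat x_k)-m_fv_k^\tau$, make a *descent step*:
$$\hat x_{k+1}=x_{k+1},\qquad\tau_{k+1}=\tau_k\mu_k,\qquad v_{k+1}^\ell=\min\{v_k^\ell,(1-m_\ell)(f(\hat x_{k+1})-f_{k+1}^{\rm low})\}.$$
Otherwise make a *null step*: keep the center, choose $\tau_{k+1}\in[\tau_{\min},\tau_k]$, and put $v_{k+1}^\ell=m_\ell v_k^\ell$ if $\mu_k>\mu_{\max}$ and $v_{k+1}^\ell=v_k^\ell$ if not. In both cases choose $\check f_{k+1}$, increase $k$ and return to Step 1.

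Iteration $k$ is called *proximal* if $\mu_k=1$ and *level* if $\mu_k>1$. We make three assumptions on the choices left open.

**(A1)** There is a fixed nondecreasing unbounded function $\omega:(0,\infty)\to(0,\infty)$ such that $\tau_{k+1}\ge\omega(\tau_kv_k^\ell/v_k^\tau)$ at null steps.

**(A2)** The model $\check f_{k+1}$ is the maximum of a finite bundle of affine functions, each at most $\max_{j\le k+1}\bar f_j$ on $\mathscr X$. The bundle contains $\bar f_{k+1}$ and every cut $\bar f_j$ of the previous bundle with $\bar f_j(x_{k+1})=\check f_k(x_{k+1})$.

**(A3)** One of the following initializations is used:

1. $f_1^{\rm low}=-\infty$, and $v_1^\ell$ is a prescribed number;
2. $f_1^{\rm low}=-\infty$, and $v_1^\ell$ is the model decrease obtained from (2) for $k=1$ without the level constraint;
3. $\mathscr X$ is compact, $f_1^{\rm low}=\min_{\mathscr X}\bar f_1$, and $v_1^\ell=(1-m_\ell)(f(x_1)-f_1^{\rm low})$.

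We add some comments on these assumptions.

(a) Assumption (A1) allows keeping $\tau_k$ or dividing it by a constant. It also covers the rule proposed and tested in [3],
$$\tau_{k+1}=\max\{\tau_{\min},\ \tau_kv_k^\ell/v_k^\tau\}.\tag{3}$$

(b) Assumption (A2) holds if all cuts are kept. It allows deleting inactive cuts and adding aggregate linearizations.

(c) The second initialization is that of [3, Sect. 5.1.3].

(d) Our functions are differentiable at all the trial points considered, so the oracle has no freedom of choice.

We use the following facts from [3, Props. 1 and 2, Lemma 1].

**Proposition 1** *Let $t_k:=\tau_k\mu_k$. Then $x_{k+1}$ is the unique minimizer of $\check f_k+|\cdot-\hat x_k|^2/(2t_k)$ over $\mathscr X$, and $v_k^\tau\ge v_k^\ell$. At a level iteration, $v_k^\tau=v_k^\ell$ and $x_{k+1}$ is the projection of $\hat x_k$ onto $\{x\in\mathscr X:\check f_k(x)\le\ell_k\}$.*

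The next lemma serves to identify trial points. Its first part is the usual argument for finite termination of proximal methods at sharp minima [5].

**Lemma 1**

*(i) Let $G$ be a maximum of finitely many affine functions, with a unique minimizer $p$ over a polyhedron $P$. There is $\gamma>0$ such that $G\ge G(p)+\gamma|\cdot-p|$ on $P$. For any such $\gamma$, the point $p$ minimizes $G+|\cdot-c|^2/(2t)$ over $P$ whenever $t\ge|p-c|/\gamma$.*

*(ii) Let (A2) hold and let $G\le\check f_k$ on $\mathscr X$. Suppose that $p$ minimizes $G+|\cdot-\hat x_k|^2/(2t_k)$ over $\mathscr X$ and that $\max_{j\le k}\bar f_j(p)\le G(p)$. Then $x_{k+1}=p$ and $\check f_k(p)=G(p)$.*

*Proof* (i) The cone of feasible directions at $p$ is closed. The directional derivative of $G$ at $p$ is continuous and positive on the unit vectors of this cone, so its minimum there can serve as $\gamma$. The last claim follows from $|y-c|^2\ge|p-c|^2-2|p-c|\,|y-p|$.

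(ii) By (A2), $\check f_k(p)=G(p)$. Hence $p$ also solves the problem in Proposition 1. □

We next show that a very large proximal parameter stays large for a long time.

**Lemma 2** *Let (A1) hold, let $N$ be a positive integer, and let $T,\varepsilon,V>0$. There is $T'$, depending only on these numbers and on $\omega,m_\ell,v_1^\ell$, with the following property. If $\tau_3\ge T'$, $3\le k\le N$, and*
$$f(\hat x_j)\ge f^{\inf}+\varepsilon,\qquad v_j^\tau\le V\qquad\text{for }3\le j<k,$$
*then $\tau_k\ge T$.*

*Proof* Assume $k>3$. The values $f(\hat x_j)$ do not increase, so the first inequality also holds for $j=1,2$. If (2) is infeasible at iteration $j<k$, then $\ell_j\le f^{\inf}$ and hence $v_j^\ell\ge\varepsilon$. Thus a reduction of $v^\ell$ in Step 1 leaves it at least $(1-m_\ell)\varepsilon$. The same is true of a reduction at a descent step leading to one of these centers. A null step costs at most a factor $m_\ell$. Consequently,
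$$v_j^\ell/v_j^\tau\ge c:=m_\ell^N\min\{v_1^\ell,(1-m_\ell)\varepsilon\}/V\qquad(3\le j<k).$$
Descent steps do not decrease $\tau$, so $\tau_{j+1}\ge\chi(\tau_j)$, where $\chi(\tau):=\min\{\tau,\omega(c\tau)\}$. The $N$-fold composition $\chi^N$ is nondecreasing and unbounded. Any $T'$ with $\chi^N(T')\ge T$ works, also for $k=3$. □

The same argument shows that Step 1 is repeated only finitely often when the center is not optimal.

All our examples begin alike. The first subgradient is the first unit vector $e$. Either $\mathscr X=\mathbb R^n$, in which case we put $S=\infty$, or $\mathscr X=[-S,0]\times Y$ with $x_1\in\{0\}\times Y$. In the latter case we take $S=2v_1^\ell$, $S=2\tau_1$ or $S=1$ for the three initializations, respectively. The second initialization then gives $v_1^\ell=\tau_1$, and the third gives $v_1^\ell=1-m_\ell$. In all cases $v_1^\ell<S$.

By Proposition 1, $x_2=x_1-v_1^\tau e$, where $v_1^\tau=\min\{t_1,S\}\ge v_1^\ell$, with equality if $\mu_1>1$. Hence $\mu_1=\max\{1,v_1^\ell/\tau_1\}$. If the first step is null, iteration 2 therefore starts with $v_2^\ell=v$, where
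$$v:=\begin{cases}m_\ell v_1^\ell&\text{if }v_1^\ell>\mu_{\max}\tau_1,\\ v_1^\ell&\text{otherwise.}\end{cases}\tag{4}$$
The numbers $S$ and $v$ depend only on the input parameters, and $v\le v_1^\tau$.

## 3 Unconstrained problems

In this section $\mathscr X=\mathbb R^3$ and (A1)–(A3) hold. Fix an integer $N\ge1$ and put
$$\delta=\tfrac13(1-m_f)v,\qquad R=v-\delta,\qquad\kappa=R/\delta>2,\qquad\rho=9^{-N},$$
$$y_j=3^{-j}\delta/\rho,\qquad\psi_j(y)=3^{-j}(y-y_j)-\rho y_j/2.$$
For $\theta\in(0,1]$, define
$$f(z,s,y)=\max\{0,\ z,\ -\kappa z-\theta s,\ -z-\rho y,\ \psi_1(y),\dots,\psi_N(y)\},\qquad x_1=(R,0,0).\tag{5}$$
The origin is a minimizer, $f^{\inf}=0$, and $M:=\kappa+1=3/(1-m_f)$ is a Lipschitz constant.

For $0\le j<N$, the inequality $\rho\le3^{-j-1}$ gives
$$\psi_{j+1}(y_j)=\tfrac23\,3^{-j-1}y_j-\tfrac16\rho y_j\ \ge\ \tfrac12\,3^{-j-1}y_j\ \ge\ \tfrac32\delta.\tag{6}$$
For the other indices,
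$$\psi_i(y_j)\le-\rho y_j/2\quad(1\le i\le j),\qquad\psi_i(y_j)<\tfrac13\,3^{-j-1}y_j\quad(i\ge j+2).\tag{7}$$
Thus $\psi_{j+1}$ is strictly the largest of $\psi_1,\dots,\psi_N$ at $y_j$. Since $\psi_1$ is the steepest, it is strictly the largest on all of $[y_0,\infty)$.

The first two iterations produce the large multiplier.

**Lemma 3** *Let $v/\theta^2>\tau_1$. Iteration 1 is a null step with $f(x_2)\ge R$. Iteration 2 is a level iteration and a descent step, with*
$$x_3=(-\delta,v/\theta,0),\qquad f(x_3)=\delta,\qquad\tau_3=v+(1+\kappa)v/\theta^2.$$
*Moreover, $\check f_3=\max\{z,-\kappa z-\theta s,-z-\rho y\}$.*

*Proof* The first cut is $z$, so $x_2=(R-v_1^\tau,0,0)$, where $v_1^\tau-R\ge\delta$. The only maximal piece at $x_2$ is $-\kappa z-\theta s$. Its value is at least $\kappa\delta=R=f(x_1)$, so the step is null and $\ell_2=R-v=-\delta$.

The level set is given by $z\le-\delta$ and $\kappa z+\theta s\ge\delta$. It contains $(-\delta,v/\theta,0)$, and all its points satisfy $s\ge v/\theta$. This point is therefore the projection of $x_1$ onto it. By Proposition 1,
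$$x_3-x_1=-a(1,0,0)+b(\kappa,\theta,0),\qquad a,b\ge0,\quad a+b=t_2.$$
Feasibility gives $t_2\ge b\ge v/\theta^2>\tau_2$. The iteration is thus of level type, and $x_3$ is the projection. It follows that $b=v/\theta^2$ and $a=v+\kappa b$.

The only maximal piece at $x_3$ is $-z-\rho y$, with value $\delta$. Since $f(x_1)-m_fv=2\delta$, this is a descent step, and $\tau_3=t_2$. Both earlier cuts are active in the model at $x_3$, so (A2) determines $\check f_3$. □

The method now explores the pieces $\psi_j$ one at a time.

**Lemma 4** *For all sufficiently small $\theta$, iterations $3,\dots,N+2$ are null steps, and $f(x_k)>\delta$ for $4\le k\le N+3$.*

*Proof* Consider iteration 3, and write $x_4=(z,s,y)$. The model equals $-\delta$ at $x_3+(0,0,2\delta/\rho)$. If $\theta$ is so small that $\tau_3\ge4\delta/\rho^2$, Proposition 1 gives
$$-\rho y/2\le\check f_3(x_4)\le-\delta+\frac{2\delta^2}{\rho^2t_3}\le-\delta/2.$$
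Hence $y\ge y_0$. By (6) and (7), the oracle returns $\psi_1$ and $f(x_4)>\delta$, so the step is null.

The optimality condition reads
$$x_4-x_3=-a(1,0,0)+b(\kappa,\theta,0)+c(1,0,\rho),$$
where $a,b,c\ge0$ sum to $t_3$ and are positive only for active cuts. Here $c=y/\rho\ge\delta$, and $z=-\delta-a+\kappa b+c<0$ forces $a>0$. Thus the cuts $z$ and $-z-\rho y$ remain in the bundle.

We also need a bound on $v_3^\tau$. At a level iteration, $v_3^\tau=v_3^\ell\le v$. At a proximal iteration, $b\le\tau_3$ and so $\theta s\le v+\theta^2\tau_3\le(3+\kappa)v$. A convex combination of the first two cuts then gives $\check f_3(x_4)\ge-\theta s/(1+\kappa)\ge-2v$. In both cases $v_3^\tau\le3v$.

For $1\le j<N$, let $G_j(z,y)=\max\{z,-z-\rho y,\psi_j(y)\}$. All three pieces equal $-\rho y_j/2$ at $(-\rho y_j/2,y_j)$, and this point is the unique minimizer. Indeed, if $G_j(z,y)\le-\rho y_j/2$, the first two pieces give $y\ge y_j$, the third gives $y\le y_j$, and then $z$ is determined. By Lemma 1(i), there is $T$, independent of $\theta$, such that
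$$p_j:=(-\rho y_j/2,\ v/\theta,\ y_j)$$
minimizes $G_j+|\cdot-x_3|^2/(2t)$ over $\mathbb R^3$ for all $t\ge T$ and $1\le j<N$. Apply Lemma 2 with $N+2$, $T$, $\varepsilon=\delta$ and $V=3v$, and take $\theta$ so small that $\tau_3\ge T'$.

We show by induction that $x_{j+4}=p_j$. At iteration $j+3$ the center is $x_3$, and the cuts generated so far are those of $\check f_3$ and $\psi_1,\dots,\psi_j$. The bundle contains the three pieces of $G_j$, and $\tau_{j+3}\ge T$ by Lemma 2. No generated cut exceeds $-\rho y_j/2$ at $p_j$, by (7) and because
$$\kappa\rho y_j/2-v\le R-v=-\delta\le-\rho y_j/2.$$
Lemma 1(ii) gives $x_{j+4}=p_j$. By (6) and (7), the oracle returns $\psi_{j+1}$, with a value above $\delta$, so the step is null. The cuts $z$ and $-z-\rho y$ stay active, and $v_{j+3}^\tau=\delta+\rho y_j/2\le3v$. This completes the induction. □

Since $MR\le3v/(1-m_f)$, Lemmas 3 and 4 give the following.

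**Theorem 1** *Fix the input parameters of Algorithm 1, and let (A1)–(A3) hold with the first or second initialization. There are $M>0$ and $x_1\in\mathbb R^3\setminus\{0\}$ with the following property. For every $N$, there is an $M$-Lipschitz piecewise affine convex function $f$ on $\mathscr X=\mathbb R^3$, minimized at the origin, such that*
$$f(x_k)-f^{\inf}\ge\tfrac19(1-m_f)^2M|x_1|\qquad\text{for }k=1,\dots,N.$$

## 4 Compact feasible sets

On a compact set, the method with a full bundle has a finite bound in each dimension (Proposition 3 below). We show that any such bound must grow almost exponentially with $n$.

### 4.1 Reproducing a cutting-plane run

Let $Y$ be a polytope of diameter $D_Y$, let $y_0,\dots,y_N\in Y$, and let $F$ be the maximum of affine functions $F_0,\dots,F_N$. For $1\le k\le N$, put
$$I_k=\Big\{i<k:\ F_i(y_k)=\max_{j<k}F_j(y_k)\Big\},\qquad G_k=\max_{i\in I_k}F_i.$$
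We call these data a *run* if, for some $\gamma>0$, the following conditions hold.

- **(R1)** $F_k(y_k)>F_i(y_k)$ whenever $i\ne k$.
- **(R2)** $G_k\ge G_k(y_k)+\gamma|\cdot-y_k|$ on $Y$, for $1\le k\le N$.
- **(R3)** $I_{k+1}\subset I_k\cup\{k\}$ for $1\le k<N$.
- **(R4)** $F_0(y_1)=0$, $F(y_1)\le(1-m_f)F(y_0)$, and $\Gamma:=\min_kF(y_k)-\min_YF>0$.

By (R1) and (R2), Kelley's method started at $y_0$ visits $y_1,\dots,y_N$ without ties. By (R3), it does so even if inactive cuts are discarded. Since $G_1=F_0$, we have $F\ge F_0\ge0$ on $Y$.

Take $S$ and $v$ from Sect. 2. Put $\bar s=-(S+v)/2$ and $\beta=(1-m_f/2)v/F(y_0)$, and define
$$f(s,y)=\max\{s,\ -v+\theta(s-\bar s)+\beta F(y)\},\qquad\mathscr X=[-S,0]\times Y,\qquad x_1=(0,y_0).\tag{8}$$
With $T:=D_Y/(\beta\gamma)$, we require
$$0<2\theta S<\min\{m_fv,\ S-v\},\qquad S/(2\theta)>\max\{\tau_1,T\}.\tag{9}$$
The pieces of $f$ are $s$ and $L_i:=-v+\theta(s-\bar s)+\beta F_i(y)$. By (9),
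$$L_0(s,y)\ge-v-\theta S>\bar s\ge s\qquad\text{if }(s,y)\in\mathscr X\text{ and }s\le\bar s.\tag{10}$$
Comparison with $(-S,y^*)$, where $y^*$ minimizes $F$ over $Y$, now gives
$$f(s,y_k)-f^{\inf}\ge\beta\Gamma\qquad\text{for all }s\in[-S,0]\text{ and }0\le k\le N.\tag{11}$$

**Lemma 5** *Let (A2), (A3) and (9) hold. On problem (8), iteration 1 is a null step with $x_2=(-v_1^\tau,y_0)$. Iteration 2 is a level iteration and a descent step, with $x_3=(\bar s,y_1)$ and $\tau_3=|\bar s|/\theta$. Neither iteration meets an infeasible subproblem. If $2\le k\le N$ and $\tau_3,\dots,\tau_{k+1}\ge T$, then for some $s\le\bar s$,*
$$x_{k+2}=(s,y_k),\qquad\check f_{k+1}(x_{k+2})=-v+\theta(s-\bar s)+\beta G_k(y_k).\tag{12}$$

*Proof* For $y=y_0$, the second term of (8) differs from $-m_fv/2$ by at most $\theta S$, so it lies in $(-m_fv,0)$. Thus $f(x_1)=0$ and the first cut is $s$. At $x_2$ the second term exceeds $-m_fv_1^\tau$. Hence the step is null and the second cut is $L_0$.

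We now have $\ell_2=-v$, and the level set contains $(\bar s,y_1)$. All its points satisfy $s\le\bar s$, because $F_0\ge0$. By (10), the model coincides with $L_0$ near $x_3$ in $\mathscr X$. By convexity, $x_3$ therefore minimizes $L_0+|\cdot-x_1|^2/(2t_2)$ over $\mathscr X$.

This problem is separable, and the first coordinate of its solution is $\max\{-S,-\theta t_2\}$. It follows that $t_2\ge|\bar s|/\theta>\max\{\tau_2,T\}$. The iteration is thus of level type, and Lemma 1(i) shows that the second component of $x_3$ is $y_1$. From $L_0(x_3)=-v$ we obtain $x_3=(\bar s,y_1)$ and $t_2=|\bar s|/\theta$. By (R4), $f(x_3)=-v+\beta F(y_1)\le-m_fv$, so this is a descent step. The new cut is $L_1$, and $L_0$ is retained.

We continue by induction on $k\ge2$. At iteration $k+1$, the first coordinate of the center is at most $\bar s$, and the generated cuts are $s,L_0,\dots,L_{k-1}$. The bundle contains $L_i$ for $i\in I_{k-1}\cup\{k-1\}$, and hence for $i\in I_k$ by (R3). Let $G=\max_{i\in I_k}L_i$. By separability, (R2) and Lemma 1(i), the minimizer of $G+|\cdot-\hat x_{k+1}|^2/(2t_{k+1})$ over $\mathscr X$ has the form $(s,y_k)$ with $s\le\bar s$.

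By (10) and the definition of $I_k$, no generated cut exceeds $G$ at this point. Lemma 1(ii) gives (12). The cuts $L_i$ with $i\in I_k$ are active and are retained, and the oracle returns $L_k$ by (R1). □

**Proposition 2** *Let (A1)–(A3) hold. For every run and all sufficiently small $\theta>0$, Algorithm 1 applied to (8) satisfies $f(x_k)-f^{\inf}\ge\beta\Gamma$ for $k=1,\dots,N+2$.*

*Proof* As long as (12) holds, the centers satisfy (11). Also $v_j^\tau\le S$, since $f(\hat x_j)\le0$ and the model value in (12) exceeds $-S$ by (10). Apply Lemma 2 with $N+1$, $T$, $\varepsilon=\beta\Gamma$ and $V=S$, and take $\theta$ satisfying (9) and $|\bar s|/\theta\ge T'$. Lemmas 2 and 5 give (12) for $k=2,\dots,N$ by induction, and (11) completes the proof. □

### 4.2 Runs indexed by binary words

Let $b_1<\dots<b_{N+1}$ be words in $\{0,1\}^d$, in lexicographic order. Let $w_k$ be the longest common prefix of $b_k$ and $b_{k+1}$. Then $b_k$ is the last of the words that begin with $w_k0$, and those that begin with $w_k1$ form an interval starting at $b_{k+1}$. In particular, $w_1,\dots,w_N$ are distinct. The longest common prefix of any two different words in the list is one of the $w_i$.

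Suppose we have points $p_1,\dots,p_{N+1}$, affine functions $a_1,\dots,a_N$ and numbers $0<\sigma\le1\le K$ such that
$$a_i(p_k)\ \begin{cases}\ge\sigma&\text{if }w_i0\preceq b_k,\\ =0&\text{if }w_i1\preceq b_k,\\ \in[-K,0)&\text{otherwise,}\end{cases}\tag{13}$$
$$a_k(p_k)\ge1,\qquad a_k(p_k)>a_i(p_k)\qquad(k\le N,\ i\ne k).\tag{14}$$
Let $\Lambda=10K/\sigma$ and $\xi\in(0,1]$, and let $\phi$ be an affine function with
$$\phi(p_k)=\xi\sum_{j=1}^d\Lambda^{-j}\big(b_k(j)-b_1(j)\big).\tag{15}$$
Since $\Lambda\ge10$, these values lie in $[0,\xi/9]$.

**Lemma 6** *Let $H\ge a_1(p_1)/(1-m_f)$ and $Y=[0,1]\times\operatorname{conv}\{p_1,\dots,p_{N+1}\}$. The data*
$$F_0(z,p)=\phi(p)+Hz,\qquad F_k(z,p)=\phi(p)+a_k(p),\qquad y_0=(1,p_1),\qquad y_k=(0,p_k),$$
*where $1\le k\le N$, form a run with $F(y_0)=H$, $\Gamma\ge8/9$ and $\gamma=\xi\Lambda^{-d}/(2D_Y)$. Moreover, $G_k(y_k)=\phi(p_k)$.*

*Proof* Condition (R1) follows from (14) and $H>a_1(p_1)$. If $1\le i<k$, then $w_i0$ is not a prefix of $b_k$, so $a_i(p_k)\le0$. Hence $G_k(y_k)=\phi(p_k)$ and
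$$I_k=\{0\}\cup\{i\ge1:\ w_i1\preceq b_k\}.$$
The interval property gives (R3). Condition (R4) and the bound on $\Gamma$ follow from $\phi(p_1)=0$, $F(y_k)\ge1$ and $F(0,p_{N+1})=\phi(p_{N+1})\le1/9$.

To prove (R2), put $\pi_i=3\xi\Lambda^{-|w_i|-1}/\sigma$ for $i\in I_k\setminus\{0\}$. The corresponding words $w_i$ have distinct lengths, and $\sigma(\Lambda-1)\ge9K$. Therefore
$$\sum_{i:\ |w_i|\ge r}\pi_i\le\frac{\xi\Lambda^{-r}}{3K}\qquad(r=0,1,\dots).\tag{16}$$
In particular, the weights sum to at most $1/3$. Giving the remaining weight to $F_0$ yields
$$G_k(z,p)\ge\tfrac23z+A(p),\qquad A:=\phi+\sum_i\pi_ia_i,\qquad A(p_k)=G_k(y_k).$$

Let $j\ne k$, and let $r$ be the first position at which $b_j$ and $b_k$ differ. We estimate $A(p_j)-A(p_k)$. The terms with $|w_i|<r-1$ vanish at $p_j$. By (16), those with $|w_i|\ge r$ contribute at least $-\frac13\xi\Lambda^{-r}$. For the rest there are two cases.

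- If $j>k$, then $b_k(r)=0$, so no term has $|w_i|=r-1$. Here $\phi(p_j)-\phi(p_k)\ge\frac89\xi\Lambda^{-r}$.
- If $j<k$, the longest common prefix is some $w_i$ with $i\in I_k$ and $w_i0\preceq b_j$. Its term contributes at least $3\xi\Lambda^{-r}$, while $\phi(p_j)-\phi(p_k)\ge-\frac{10}9\xi\Lambda^{-r}$.

In both cases $A(p_j)-A(p_k)\ge\frac12\xi\Lambda^{-d}\ge\gamma|p_j-p_k|$. By convexity of the norm, $A(p)-A(p_k)\ge\gamma|p-p_k|$ on the convex hull. Since $\gamma\le2/3$, (R2) follows. □

### 4.3 Complexity at a fixed accuracy

We now realize (13) and (14) with points and gradients of bounded norm in a space of small dimension.

**Lemma 7** *Let $d\ge2$, $h=\sum_{i=1}^d1/i$ and $m\ge2d+288dh$. There are $N+1\ge2^{d-1}$ words in $\{0,1\}^d$, points $p_k\in\mathbb R^m$ with $|p_k|^2\le6$, and affine functions $a_i$ with $|\nabla a_i|^2\le3$, such that (13) and (14) hold with $\sigma=d^{-1/2}$ and $K=9$.*

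*Proof* Attach an orthonormal pair $u_w,q_w\in\mathbb R^m$ to each word $w$ of length less than $d$, in order of increasing length. Conditionally on all earlier choices, take this pair uniformly at random in the orthogonal complement of the vectors attached to the proper prefixes of $w$. The vectors attached to the prefixes of any one word are then orthonormal.

Put $\alpha_1=1$ and $\alpha_i=(ih)^{-1/2}$ for $2\le i\le d$, so that $\sum_i\alpha_i^2\le2$. The partial sum $B_r=\alpha_1+\dots+\alpha_r$ is at least $\max\{1,\sqrt{r/h}\}$, and hence $B_r^2\ge(1+r/h)/2$. For $b\in\{0,1\}^d$ and $|w|<d$, define
$$c_b=\sigma\sum_{w'\prec b}q_{w'}+\sigma\sum_{w':\,w'0\preceq b}u_{w'},\qquad P_b=\{c_b\}\cup\{c_b+u_{w'}:w'\prec b\},$$
$$a_w(p)=\langle u_w,p\rangle+\sum_{w'\preceq w}\alpha_{|w|-|w'|+1}\big(\langle q_{w'},p\rangle-\sigma\big).$$
We have $|p|\le1+\sqrt2<\sqrt6$ on $P_b$, and $|\nabla a_w|^2\le3$. By orthonormality,
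$$a_w(p)=\langle u_w,p\rangle\qquad\text{if }w\prec b\text{ and }p\in P_b.\tag{17}$$

Call $b$ *good* if $a_w(p)<0$ for every $p\in P_b$ and every $w$ that is not a prefix of $b$. Fix $b$, such a word $w$, and one of the $d+1$ points $p\in P_b$. Let $o$ be the longest common prefix of $w$ and $b$, and let $r=|w|-|o|\ge1$. The terms of $a_w(p)$ with $w'\preceq o$ vanish, so
$$a_w(p)=\langle g,p\rangle-\sigma B_r,\qquad g:=u_w+\sum_{o\prec w'\preceq w}\alpha_{|w|-|w'|+1}q_{w'}.$$

Condition on the vectors attached to the proper prefixes of $b$; this fixes $p$. By rotational invariance, $g$ is uniform on a sphere of radius at most $\sqrt3$ in a subspace of dimension at least $m-2d$. A uniform unit vector $U$ in $\mathbb R^k$ satisfies $\Pr(\langle U,e\rangle\ge t)\le\exp(-kt^2/2)$ for every unit vector $e$ and $t\ge0$ [1, Lemma 2.2]. Therefore
$$\Pr(a_w(p)\ge0)\le\exp\Big(-\frac{(m-2d)B_r^2}{36d}\Big)\le\exp(-4h-4r)\le d^{-4}\exp(-4r).$$
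For given $b$ and $r$ there are at most $d\,2^{r-1}$ words $w$. Thus $b$ fails to be good with probability at most
$$d(d+1)d^{-4}\sum_{r\ge1}2^{r-1}\exp(-4r)<\tfrac12.$$
Some outcome therefore has at least $2^{d-1}$ good words.

Let $b_1<\dots<b_{N+1}$ be these words. Put $a_k=a_{w_k}$ and $p_k=c_{b_k}+u_{w_k}$ for $k\le N$, and $p_{N+1}=c_{b_{N+1}}$. By (17), $a_k(p_k)=1+\sigma$. For $i\ne k$, the value $a_i(p_k)$ is $\sigma$ if $w_i0\preceq b_k$ and $0$ if $w_i1\preceq b_k$. In the remaining case it is negative because $b_k$ is good. Finally, $a_i(p_{i+1})=0$ gives $|a_i(p_k)|\le\sqrt3\cdot2\sqrt6<9$. □

A standard packing argument gives an upper bound.

**Proposition 3** *Let $\mathscr X$ be a polytope of diameter at most $D$, let $f$ be $M$-Lipschitz, and suppose all cuts are kept. Put $\nu=\frac\varepsilon2\min\{1,\tau_{\min}\varepsilon/D^2\}$. The number of iterations with $f(\hat x_k)-f^{\inf}>\varepsilon$ is at most*
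$$\frac{MD}{m_f\nu}+\Big(1+\frac{4MD}{(1-m_f)\nu}\Big)^n.$$

*Proof* Let $x^*$ solve (1) and let $\zeta=2\nu/\varepsilon\le1$. At such an iteration, compare $x_{k+1}$ with $\hat x_k+\zeta(x^*-\hat x_k)$ in Proposition 1. This gives $v_k^\tau\ge\zeta\varepsilon-\zeta^2D^2/(2\tau_{\min})\ge\nu$. Hence there are at most $MD/(m_f\nu)$ descent steps. At a null step, for all $j\le k$,
$$(1-m_f)\nu<f(x_{k+1})-\check f_k(x_{k+1})\le f(x_{k+1})-\bar f_j(x_{k+1})\le2M|x_{k+1}-x_j|.$$
The balls of radius $(1-m_f)\nu/(4M)$ around these trial points are thus disjoint. Comparing volumes gives the second term. □

We can now collect the results of this section.

**Theorem 2** *Fix the input parameters of Algorithm 1 and let (A1)–(A3) hold. Put*
$$M=3,\qquad D=7S,\qquad\varepsilon_0=m_\ell(1-m_\ell)(1-m_f)/200.$$
*For every $n>1$ with $n\ge600\ln n$, there are a polytope $\mathscr X\subset\mathbb R^n$ of diameter at most $D$, a starting point, and an $M$-Lipschitz piecewise affine convex function $f$ such that*
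$$f(x_k)-f^{\inf}>\varepsilon_0MD\qquad\text{for all }k\le2^{\,n/(300\ln n)-2}.$$
*If all cuts are kept, then on every instance with these $M$ and $D$, a center of accuracy $\varepsilon_0MD$ is found within $C^n$ oracle calls, where $C$ depends only on the input parameters.*

*Proof* Take $d=\lfloor n/(300\ln n)\rfloor\ge2$ and $m=n-3$. Since $h\le1+\ln d\le\ln n$, Lemma 7 applies. Append to each $p_k$ a coordinate equal to the right-hand side of (15) with $\xi=1$, and let $\phi$ be this coordinate.

Lemma 6 with $H=2/(1-m_f)$ gives a run in $\mathbb R^{n-1}$ with $D_Y\le6$ and $|\nabla F_i|\le2H$. Dilate $Y$ and the points $y_k$ by $S$, and replace each $F_i$ by $F_i(\cdot/S)$. The result is again a run, with the same $\Gamma$.

In (8), the diameter of $\mathscr X$ is then at most $7S$. The function $f$ is $3$-Lipschitz, because $\theta<1$ and $\beta\cdot2H/S\le2$. Moreover, $\beta\ge(1-m_f)v/4$, and (4) gives $v\ge m_\ell(1-m_\ell)S/2$. Hence
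$$\beta\Gamma\ge m_\ell(1-m_\ell)(1-m_f)S/9>\varepsilon_0MD.$$
Since $N+2>2^{d-1}$, Proposition 2 proves the lower bound. The upper bound follows from Proposition 3. □

## 5 An explicit example for the tested parameters

The instances of Theorem 2 have many vertices and pieces, and $\theta$ may be extremely small. We now give an example with a short description, for the following version of the method from [3, Sects. 5.1 and 5.2]:

- $m_f=0.1$, $m_\ell=0.2$, $\mu_{\max}=5$, $\tau_1=1$ and $\tau_{\min}=10^{-6}$;
- the second initialization in (A3), and rule (3) at null steps;
- $f_k^{\rm low}=-\infty$ until the first infeasible subproblem, and any valid update afterwards.

Here $v=1$, $S=2$ and $\bar s=-3/2$. Let $d\ge4$, $\rho=2^{-d}$ and $\theta=(80d)^{-d-1}$. For $p=(p(1),\dots,p(d))\in\mathbb R^d$, put
$$\phi(p)=\rho\sum_{j=1}^d\frac{p(j)}{(40d)^j},\qquad Q(p)=\max_{1\le i\le d}\Big(1+\frac{\rho i}d\Big)\Big(1-p(i)-2\sum_{j<i}\min\{p(j),1-p(j)\}\Big).$$
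On the box $\mathscr X=[-2,0]\times[0,1]^{d+1}$, consider
$$f(s,z,p)=\max\Big\{s,\ -1+\theta\big(s+\tfrac32\big)+\tfrac45\phi(p)+\max\big\{\tfrac{19}{20}z,\ \tfrac45Q(p)\big\}\Big\},\qquad x_1=(0,1,0).\tag{18}$$
This problem is equivalent to a linear program with $O(d)$ variables and constraints, whose coefficients have $O(d\log d)$ bits.

**Theorem 3** *Let (A2) hold, and apply the above version of Algorithm 1 to (18), in dimension $n=d+2$ and in exact arithmetic. Then iterations $3,\dots,2^d$ are all proximal null steps, and*
$$f(x_k)-f^{\inf}>0.7\qquad\text{for }k=1,\dots,2^d+1.$$

*Proof* Take all $2^d$ words, so that $N=2^d-1$, and let $p_k=b_k$. The words $w_k$ are all the words of length less than $d$. With $i=|w_k|+1$, define the affine function
$$a_k(p)=\Big(1+\frac{\rho i}d\Big)\Big(1-p(i)-2\sum_{j<i:\ w_k(j)=0}p(j)-2\sum_{j<i:\ w_k(j)=1}(1-p(j))\Big).$$
Then $Q=\max_ka_k$, and (13) holds with $\sigma=1$ and $K=4d$. Since $b_k=w_k01\cdots1$, the word $w_k$ is the longest $w$ with $w0\preceq b_k$; this gives (14). Condition (15) holds with $\xi=\rho$.

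We have $a_1(p_1)=1+\rho\le17/16$, so Lemma 6 applies with $H=19/16$. Then $\beta=4/5$, and (18) is precisely (8). As $D_Y^2=d+1$, the threshold is $T=\frac52(d+1)(80d)^d$, and (9) holds. Lemma 5 gives
$$f(\hat x_3)=-1+\tfrac45(1+\rho),\qquad\tau_3=\tfrac32(80d)^{d+1}\ge8T.$$

Iteration 3 starts with $v_3^\ell=1$. The corresponding level is at most $-1.15$, while $\check f_3\ge L_0\ge-1-\theta/2$ on $\mathscr X$. The subproblem is infeasible, and Step 1 passes to
$$v^\ell=\tfrac45,\qquad\ell=-1+\tfrac45\rho.$$

Suppose that iteration $k+1$, where $2\le k\le N$, has these values, the center $\hat x_3$, and $\tau_{k+1}\ge T$. Its subproblem is feasible, since the model at $(\bar s,y_k)$ is at most $-1+\frac45\phi(p_k)<\ell$. By (12),
$$-1-\theta/2\le\check f_{k+1}(x_{k+2})<\ell.$$
Thus the iteration is proximal, and $\frac45<v_{k+1}^\tau\le\frac45(1+2\rho)$. It is a null step, because $F(y_k)\ge1$ implies
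$$f(\hat x_3)-f(x_{k+2})\le\tfrac45\rho+\theta/2<0.08<m_fv_{k+1}^\tau.$$

The center and $v^\ell$ are therefore unchanged, and (3) divides $\tau$ by at most $1+2\rho$. Since $(1+2\rho)^{2^d}<\exp(2)<8$, the parameter remains at least $T$ throughout. This completes the induction. Finally, (11) gives an error of at least $\frac45\cdot\frac89>0.7$ at $x_1,\dots,x_{N+2}$. □

For (18), one can take $M=2\sqrt d$ and $D=\sqrt{d+5}$. The level method of [10] therefore reaches accuracy $0.7$ in $O(n^2)$ oracle calls. At most $d+1$ oracle cuts are active at any of the trial points, so a bundle of size $n$ is enough to satisfy (A2) along this run.

## 6 Concluding remarks

The conjecture of de Oliveira and Solodov holds in a strong form. Under (A1)–(A3), their method has no dimension-free complexity bound on compact sets, and on $\mathbb R^3$ it has no bound in terms of the Lipschitz constant, the initial distance and the accuracy. Theorem 3 also confirms the reason they suggested, since exponentially many proximal iterations can follow one level iteration.

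Damping the multiplier does not remove the difficulty. Suppose descent steps use $\tau_{k+1}=\max\{\tau_k,\Phi(\tau_k\mu_k)\}$, where $\Phi(t)\le t$ and $\Phi(t)\to\infty$ as $t\to\infty$, however slowly. Theorems 1 and 2 remain valid. Their proofs use only that $\tau_3\le t_2$, that $\tau_3\to\infty$ as $\theta\to0$, and that descent steps do not decrease $\tau_k$.

The examples are badly conditioned by design, and they do not conflict with the good numerical results in [3]. They say nothing about variants that cap $\tau_k$, compress active cuts, or start from an accurate lower bound on $f^{\inf}$. We do not know whether the factor $\log n$ in Theorem 2 can be removed.
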